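# Reset control systems: stability from periodic and critical orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear reset control systems with a zero-crossing resetting law, a positive minimum dwell-time and no exogenous inputs are considered. Baños and Barreiro characterized their stability by eigenvalues attached to the periodic orbits of an angle map, assuming that finitely many such orbits attract every direction. This excludes chaotic resetting. Here an exact criterion without that assumption is obtained for all systems in which at most three closed-loop states are not reset. Their exponential growth rate is the largest of the rates of the non-resetting solutions, of the periodic orbits, and of the orbits that start at explicitly defined critical directions. Under boundedness and nondegeneracy conditions, finitely many critical orbits suffice. Examples show that the critical term cannot be dropped, and that the formula can fail with four or more non-reset states. For arbitrary order, the rate is expressed through nearly periodic orbits, and the eigenvalue test is proved under a countability condition.

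*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $S^{m-1}$ is the unit sphere of $\mathbb R^m$. The direction of $z\ne0$ is $z/\|z\|$. For real $x,y$, in either order, $\langle x,y\rangle$ and $[x,y]$ are the open and closed intervals between them. For a map $f$ and a function $\varphi$, $S_k\varphi=\sum_{i<k}\varphi\circ f^i$. The supremum of the empty set is $-\infty$.

## 1. Introduction

A reset controller with the zero-crossing law sets some of its states to zero when the error changes sign, an idea that goes back to Clegg [1]. The usual stability tests for the resulting loop are sufficient conditions. They include the $H_\beta$ condition [2], its frequency-domain developments [3, 4], and conditions that depend on the reset intervals [5]. Exact conditions are known for a class of planar systems with a sector resetting law [6].

The closest earlier result is due to Baños and Barreiro [7, Prop. 4.2, Cor. 4.3]. They study the *angle map*, which sends the direction of an after-reset state to the next one. Suppose that this map has finitely many periodic points, and that their stable manifolds cover the sphere. Their criterion is then that one eigenvalue attached to each periodic point has modulus less than one. They also exhibit a third-order plant with a first-order reset element whose angle map is chaotic, so that the criterion does not apply [7, Sec. 4.3].

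This work examines how far that criterion extends. The relevant order is the number $m$ of closed-loop states that are not reset. The main result, Theorem 3.5, states that for $m\le3$ and any positive dwell-time the growth rate is

$$\gamma^*=\max\{\alpha,\gamma_{\rm per},\gamma_{\rm cr}\}.\tag{1}$$

Here $\alpha$ is read from the eigenvalues of the base system, $\gamma_{\rm per}$ is the supremum of the periodic exponents, and $\gamma_{\rm cr}$ is the rate of the orbits that start at critical directions, such as those whose error grazes zero. The angle dynamics may be chaotic, discontinuous and multivalued. The class $m\le3$ contains every third-order plant with a full reset controller, and every second-order plant with a PI+CI controller.

Formula (1) is of the type of the Berger–Wang formula [8]. Such a formula was recently proved for impulsive switched systems [9], and periodic stability is known to imply exponential stability for continuous-time switched linear systems up to dimension three [10]. In those works the switching signal is chosen freely, whereas here the state dictates the resets. Angle maps and their chaotic behavior also occur in event-triggered control [11].

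Several ideas are borrowed. The equivalence of asymptotic and exponential stability is familiar for homogeneous hybrid systems [12], and the extremal measure of Section 2.2 is a standard construction of ergodic optimization [13]. Blokh [14] proved that every ergodic measure of a continuous interval map is a limit of periodic measures. For piecewise monotone maps the same holds for measures of positive entropy [15]. Neither result suffices here, since the maps are discontinuous and the extremal measure may have zero entropy. The substitute is Proposition 3.4. Its proof uses the sign argument of Coven and Hedlund [16], and Hofbauer's idea of following the endpoints created by discontinuities [17].

### 1.1. Background: Ergodic averages and interval maps

Besides Birkhoff's theorem and the ergodic decomposition, three classical facts are used. In the first two, $X_0,X_1,\dots$ are the values of an integrable observable along a stationary ergodic process.

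* *Kac's formula.* The process induced on an event $B$ of positive probability is stationary and ergodic. Conditionally on starting in $B$, the sum of the $X_j$ before the first return has mean $\mathbb EX_0/\mathbb P(B)$.
* *Kesten's theorem* [18]. If $\sum_{j<k}X_j\to-\infty$ almost surely, then $\mathbb EX_0<0$.
* *Covering.* If a continuous real function maps an interval over a compact interval $Z$, it maps some compact subinterval exactly onto $Z$. If that subinterval lies in $Z$, it contains a fixed point.

### 1.2. Organization of the manuscript

Section 2 describes the system and its growth rate. Section 3 gives the criteria, first for arbitrary order and then for $m\le3$. Section 4 shows that neither the critical term nor the restriction on $m$ can be removed from (1).

## 2. The closed-loop reset control system

A single-input single-output plant $(A_p,B_p,C_p)$, with $C_p\neq0$, and a controller $(A_r,B_r,C_r,D_r)$ give the matrices

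$$A=\begin{pmatrix}A_p-B_pD_rC_p&B_pC_r\\-B_rC_p&A_r\end{pmatrix}\in\mathbb R^{n\times n},\qquad C=(-C_p\ \ 0).$$

The last $n-m$ states belong to the controller and are reset. Let $J$ consist of the first $m$ columns of the identity, so that $C=CJJ^\top$. The time-regularized system of [7], with $q\in\{1,-1\}$, timer $\tau\ge0$ and minimum dwell-time $\tau_m>0$, is

$$\begin{cases}\dot x=Ax,\quad \dot q=0,\quad\dot\tau=1,& qCx\le0\ \text{ or }\ \tau\le\tau_m,\\ x^+=JJ^\top x,\quad q^+=-q,\quad\tau^+=0,& qCx\ge0\ \text{ and }\ \tau\ge\tau_m.\end{cases}\tag{2}$$

Solutions are understood as in [19]. Every maximal solution is defined for arbitrarily large $t$. Global asymptotic stability (GAS) refers to the set $\mathcal A_0=\{x=0\}$ and to all solutions.

### 2.1. After-reset orbits

Define

$$M(\tau)=-J^\top e^{A\tau}J,\qquad c(\tau)=Ce^{A\tau}J=-c(0)M(\tau),\qquad N=M(\tau_m),\qquad H=\ker c(0).$$

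Thus $H\subset\mathbb R^m$ is the hyperplane of zero error. After a reset, $qx=Jz$ for some $z\in\mathbb R^m$. By (2), the next reset can occur after a time $\tau$ exactly when either

* $\tau=\tau_m$ and $c(\tau_m)z\ge0$, or
* $\tau>\tau_m$, $c(\cdot)z\le0$ on $[\tau_m,\tau]$, and $c(\tau)z=0$.

Such a $\tau$ is *admissible* for $z$, and the next state is $M(\tau)z$. The set of admissible pairs $(z,\tau)$ is closed. An interval longer than $\tau_m$ always leads to $H$.

An *orbit* is a finite or infinite sequence of nonzero vectors $z_{j+1}=M(\tau_j)z_j$ with admissible $\tau_j$. Its directions are denoted by $s_j$ and its reset instants by $t_j=\tau_0+\dots+\tau_{j-1}$. An orbit with $k\ge1$ steps has *multiplier* $\lambda=\|z_k\|/\|z_0\|$ and *exponent* $t_k^{-1}\log\lambda$. It is *periodic* if $s_k=s_0$. In that case $\lambda$ is an eigenvalue of $M(\tau_{k-1})\cdots M(\tau_0)$, the quantity denoted by $|\lambda_{\mathbf p}|$ in [7]. The supremum of the exponents of periodic orbits is $\gamma_{\rm per}$.

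The maps of [7] use the least admissible interval $I(z)$. They are $g(z)=M(I(z))z$ and the angle map $\Pi_g=g/\|g\|$. Here all admissible intervals are retained, because a solution of (2) need not reset when its error only touches zero.

### 2.2. Growth rate and extremal orbits

The *growth rate* $\gamma^*$ is the infimum of the $\gamma$ for which some $K$ gives $\|x(t,j)\|\le Ke^{\gamma t}\|x(0,0)\|$ for all solutions. Clearly $\gamma_{\rm per}\le\gamma^*\le\|A\|$. The *uniform rate* of a family of orbits is defined in the same way from $\|z_j\|\le Ke^{\gamma t_j}\|z_0\|$. Finally, let

$$\alpha=\sup\{\operatorname{Re}\lambda:\ \lambda\text{ is a real eigenvalue of }A\text{ or an unobservable eigenvalue of }(C,A)\}.$$

In particular $\alpha<0$ when $A$ is Hurwitz.

**Proposition 2.1.** *If $\alpha>-\infty$, some solution never resets and satisfies $\|x(t,0)\|\ge ae^{\alpha t}$ with $a>0$. Hence $\gamma^*\ge\alpha$. For each $\gamma>\alpha$ there is $K_\gamma\geq1$ such that any flow of length $t$ in (2) multiplies $\|x\|$ by at most $K_\gamma e^{\gamma t}$.*

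*Proof.* For the first claim take $q=1$. Start either at a real eigenvector, with its sign chosen so that $Cx\le0$, or at the real part of an unobservable eigenvector.

For the second, replace $A$ by $A-\gamma\,\mathrm{Id}$, so that $\gamma=0>\alpha$. Suppose that $e^{At}x\not\to0$. Then $x$ has a spectral component with $\operatorname{Re}\lambda\ge0$, and all such eigenvalues are observable and non-real. Therefore

$$Ce^{At}x=t^ke^{at}\big(P(t)+o(1)\big),$$

where $P$ is a nonzero trigonometric polynomial with zero mean. So the output is positive at some $t>0$.

Thus each unit vector $x$ has a time $t_x>0$ with $Ce^{At_x}x>0$ or $\|e^{At_x}x\|<1$. Both conditions are open, so finitely many times suffice. Let $T$ be the largest. A trajectory with nonpositive output then splits into pieces whose final norm is at most their initial norm, followed by one piece of length at most $T$. This gives a uniform bound. In (2), $qx$ has nonpositive output after the first $\tau_m$ time units of any flow, and those units cost a constant factor. $\square$

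If, as in [7], only initial states with $x=Jz$ and $\tau=0$ are of interest, and their flow intervals are uniformly bounded, the last estimate holds for every $\gamma$. The results below then hold for those solutions with $\alpha$ replaced by $-\infty$.

For an admissible pair with $\|s\|=1$, put $\varphi_\gamma(s,\tau)=\log\|M(\tau)s\|-\gamma\tau$.

**Proposition 2.2.** *If $\gamma^*>\alpha$, there is a stationary ergodic process $(s_j,\tau_j)_{j\ge0}$ that almost surely consists of the directions and intervals of an infinite orbit, with $\mathbb E\tau_0<\infty$ and $\mathbb E\varphi_{\gamma^*}(s_0,\tau_0)=0$. In particular, $t_j^{-1}\log\|z_j\|\to\gamma^*$ almost surely.*

*Proof.* Take $\alpha<\gamma'<\gamma_1<\gamma_2<\cdots$ with $\gamma_i\to\gamma^*$. By Proposition 2.1,

$$\varphi_\gamma(s,\tau)\le\log K_{\gamma'}-(\gamma_1-\gamma')\tau\qquad\text{for }\gamma\ge\gamma_1.\tag{3}$$

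The sums of $\varphi_{\gamma_i}$ over finite orbits are unbounded above. Otherwise Proposition 2.1, applied to the first and last flows of a solution, would give $\gamma^*\le\gamma_i$. By (3), there is an orbit with $k_i\ge i$ steps and nonnegative sum, and its duration is $O(k_i)$ uniformly in $i$. The average of $\varphi_{\gamma^*}$ over this orbit is therefore at least $-o(1)$.

Consider the shift on the compact space $(S^{m-1}\times[\tau_m,\infty])^{\mathbb N}$. Set $\Psi=\varphi_{\gamma^*}(s_0,\tau_0)$ if $\tau_0$ is finite and admissible for $s_0$ and $M(\tau_0)s_0$ is a positive multiple of $s_1$. Set $\Psi=-\infty$ otherwise. By (3), $\Psi$ is bounded above, and on each set $\{\Psi\ge-L\}$ the interval $\tau_0$ is bounded and $\|M(\tau_0)s_0\|$ is bounded away from zero. These sets are therefore closed, so $\Psi$ is upper semicontinuous.

Extend the chosen orbits arbitrarily, and take the empirical measures of their first $k_i$ shifts. Any weak limit is invariant and has $\int\Psi\ge0$. The same holds for one of its ergodic components. For that component $\Psi$ is almost surely finite along all shifts, so the process is an orbit, and $\tau_0$ is integrable by (3). If $\int\Psi>0$, Birkhoff's theorem would give an orbit growing at a rate above $\gamma^*$. Hence $\int\Psi=0$. $\square$

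Such a process will be called *extremal*.

**Corollary 2.3.** *$\mathcal A_0$ is GAS if and only if $\gamma^*<0$.*

*Proof.* (*if*) This follows from the definition of $\gamma^*$.

(*only if*) Proposition 2.1 gives $\alpha<0$. If $\gamma^*\ge0$, an extremal process has $\mathbb E\log\|M(\tau_0)s_0\|\ge0$, while GAS gives $\log\|z_j\|\to-\infty$. This contradicts Kesten's theorem. $\square$

## 3. Stability analysis

### 3.1. Stability based on periodic orbits: Arbitrary order

Let $\gamma_\varepsilon$ be the supremum of the exponents of the finite orbits with $k\geq1$ steps and $\|s_k-s_0\|\le\varepsilon$.

**Proposition 3.1.** *For every $m$, $\gamma^*=\max\{\alpha,\ \inf_{\varepsilon>0}\gamma_\varepsilon\}$.*

*Proof.* Write $\bar\gamma=\inf\gamma_\varepsilon$. If $\gamma^*>\alpha$, almost every extremal orbit returns infinitely often within $\varepsilon$ of its initial direction, so $\bar\gamma\ge\gamma^*$.

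It remains to prove $\bar\gamma\le\gamma^*$ when $\bar\gamma$ is finite. Take orbits with $\|s_k-s_0\|\to0$ and exponents tending to $\bar\gamma$. If their durations are unbounded, the definition of $\gamma^*$ gives the inequality. Otherwise their numbers of steps are bounded and their multipliers stay away from zero. After normalization, a subsequence converges to a periodic orbit with exponent $\bar\gamma$. $\square$

The next result gives two cases in which an exactly periodic orbit attains the rate.

**Proposition 3.2.** *Let $\gamma^*>\alpha$ and take an extremal process. If the law of $s_0$ has an atom, or if $\mathbb P(s_0\in H)=0$, then some periodic orbit has exponent $\gamma^*$.*

*Proof.* Let $p$ be an atom. By Kac's formula, the sum of $\varphi_{\gamma^*}$ over an excursion from $p$ to $p$ has mean zero. Some excursion therefore has exponent at least $\gamma^*$, and hence equal to $\gamma^*$.

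Now let $\mathbb P(s_0\in H)=0$, and put $\ell=c(\tau_m)$ and $\rho=e^{\gamma^*\tau_m}$. Almost surely $\tau_j=\tau_m$ and $\ell s_j>0$ for all $j$. Fix such an orbit $z_j=N^js_0$ for which $\|z_j\|^{1/j}\to\rho$ and $\limsup\ell s_j>0$.

On the cyclic subspace generated by $s_0$, $N$ has spectral radius $\rho$. A left eigenvector of this restriction cannot annihilate $s_0$, so $\|z_j\|\ge a\rho^j$ for some $a>0$. For $r>\rho$ put $v_r=\sum_{j\ge0}r^{-j}z_j$. Then

$$Nv_r=r(v_r-s_0),\qquad \ell v_r\to\infty\quad\text{as }r\downarrow\rho.$$

Any limit point $p$ of $v_r/\|v_r\|$ satisfies $Np=\rho p$ and $\ell p\ge0$. This is a periodic orbit with one step. $\square$

**Corollary 3.3.** *Assume that the directions of each infinite orbit have at most countably many limit points in $H$. Then $\gamma^*=\max\{\alpha,\gamma_{\rm per}\}$, and $\mathcal A_0$ is GAS if and only if $\alpha<0$ and every periodic orbit has multiplier less than one. The assumption always holds when $m\le2$.*

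*Proof.* Let $\gamma^*>\alpha$. Almost every extremal orbit accumulates on the whole support of the law of $s_0$, so this support meets $H$ in a countable set. Either $H$ has probability zero or there is an atom. By Proposition 3.2 a periodic orbit attains $\gamma^*$, and Corollary 2.3 gives the criterion. For $m\le2$, $H$ contains at most two directions. $\square$

The hypothesis of [7, Cor. 4.3], imposed on all orbits, is a special case. No differentiability is needed here, the periodic orbits may be infinitely many, and the other orbits need not converge to them.

### 3.2. Closing orbits of discontinuous interval maps

Chaotic orbits typically have uncountable limit sets and require another argument. Let $R$ be a relatively open subset of $[0,1]$. Let $f:R\to[0,1]$ and $\varphi:R\to\mathbb R$ be continuous, with $|\varphi|\le b$. Denote by $V$ the set of all limits of $f(y_i)$, where $y_i\in R$ tends to a point outside $R$. The sum $S_k\varphi(y)$ is defined when $y,\dots,f^{k-1}(y)\in R$.

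**Proposition 3.4.** *Assume that*

1. *$S_k\varphi(p)\le0$ whenever $f^k(p)=p$;*
2. *there is $K\ge0$ such that $S_k\varphi(v)\le K$ for all $v\in V$, whenever the sum is defined.*

*Then $\int\varphi\,d\mu\le0$ for every ergodic $f$-invariant probability measure $\mu$ on $R$.*

*Proof.* Suppose that $\int\varphi\,d\mu>0$. An ergodic measure with an atom is carried by a periodic orbit, so by assumption 1 $\mu$ has no atoms. Call $y$ *tame* if those sums $S_k\varphi(y)$ that are defined are bounded above. Periodic points are tame, and so are points whose orbit leaves $R$.

*Step 1: every open interval $Q$ with $\mu(Q)>0$ contains a tame point.* Otherwise each $f^k$ is defined and continuous on $Q$ and has no fixed point there. So $f^k(y)-y$ has constant sign on $Q$. Split $Q$ into two intervals of positive measure. By ergodicity there are $u,u'\in Q$ and $r,r'\ge1$ with

$$u<f^r(u)\in Q,\qquad u'>f^{r'}(u')\in Q.$$

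If $f^{kr}(y)>y$ on $Q$, then $f^{(k+1)r}(u)>f^r(u)>u$. By induction the sign is positive for all multiples of $r$. Likewise it is negative for all multiples of $r'$, which is contradictory at $rr'$.

*Step 2: choice of a scale.* Lengths are measured with $\mu$. For $\eta>0$ let

$$B_\eta(x)=\{y\in[0,1]:\mu\langle x,y\rangle\le\eta\}.$$

This is a closed interval and a neighborhood of $x$, and its endpoints are monotone in $x$. Almost every $x$ satisfies

$$\mu\langle x,y\rangle>0\quad\text{for all }y\ne x,\tag{4}$$

because the exceptions lie in countably many null intervals. For such $x$, $B_\eta(x)$ shrinks to $\{x\}$ as $\eta\to0$. Define the Borel function

$$\psi(x)=\begin{cases}\min_{B_\eta(x)}\varphi,&B_\eta(x)\subset R,\\-b-K,&\text{otherwise.}\end{cases}$$

In both cases

$$\psi(x)\le\varphi(y)\quad\text{for all }y\in B_\eta(x)\cap R.\tag{5}$$

By dominated convergence, $\eta$ can be fixed so that $\int\psi\,d\mu>0$. Divide $[0,1]$ into finitely many closed intervals of equal measure less than $\eta/2$, called *cells*. Every open interval of measure greater than $\eta$ contains a cell.

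*Step 3: each cell $Q$ contains a compact interval $Z$ such that, for some $k\ge1$, $f^k(Z)$ is a cell and $S_k\varphi>0$ on $Z$.* Take an interior point $x$ of $Q$ that satisfies (4), has all its iterates $x_i=f^i(x)$ in $R$, and has $S_k\psi(x)\to\infty$. Choose $k_0$ such that $S_k\psi(x)>0$ for $k\ge k_0$. By Step 1 and (4), there is a tame point $y_0\in Q\setminus\{x\}$ so close to $x$ that

$$f^i[x,y_0]\subset R\cap B_\eta(x_i)\qquad\text{for }0\le i\le k_0.$$

As long as $y_i\in B_\eta(x_i)$, define $W_i$ and $y_{i+1}$ as follows.

* If $[x_i,y_i]\subset R$, put $W_i=\langle x_i,y_i\rangle$ and $y_{i+1}=f(y_i)$.
* Otherwise call $i$ a *cut*. Let $d$ be the point of $[x_i,y_i]\setminus R$ nearest to $x_i$, and put $W_i=\langle x_i,d\rangle$. Let $y_{i+1}\in V$ be a limit of $f$ along points of $W_i$ tending to $d$.

In both cases the construction and the intermediate value theorem give

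$$W_i\subset\langle x_i,y_i\rangle\cap R\cap B_\eta(x_i),\qquad f(W_i)\supset\langle x_{i+1},y_{i+1}\rangle.\tag{6}$$

Suppose that the construction never stops. By (5), the partial sums of $\psi(x_i)$ before the first cut are at most the corresponding sums of $\varphi$ along the orbit of the tame point $y_0$. A cut contributes $\psi(x_i)\le-K$. Any run of non-cut indices immediately following it contributes at most $K$, by (5) and assumption 2. So $S_k\psi(x)$ is bounded above, contrary to the choice of $x$.

The construction therefore stops at some $k>k_0$, with $\mu\langle x_k,y_k\rangle>\eta$. Let $Z_k$ be a cell contained in $\langle x_k,y_k\rangle$. By (6) and covering, there are compact intervals $Z_i\subset W_i$ with $f(Z_i)=Z_{i+1}$ for $i<k$. Then $Z_0\subset Q$, and (5) gives $S_k\varphi\ge S_k\psi(x)>0$ on $Z_0$.

*Step 4: closing.* Step 3 assigns a successor to each cell. As there are finitely many cells, some of them form a cycle. Let $Q$ belong to it. Pulling back around the cycle gives a compact interval $Z\subset Q$ and $k\ge1$ with $f^k(Z)=Q$ and $S_k\varphi>0$ on $Z$. This interval contains a fixed point of $f^k$, contrary to assumption 1. $\square$

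### 3.3. Stability based on periodic and critical orbits: Three non-reset states

A *passage* is a sequence of admissible steps from a nonzero point of $H$ up to the first return to $H$. Its final state may be zero. All its intervals except possibly the last equal $\tau_m$.

Fix any $\delta>0$. A unit vector $p\in H$ is *regular* if there are $k\ge0$ and $\tau>\tau_m$ such that

$$c(\tau_m)N^ip>0\ \ (0\le i<k),\qquad c(\cdot)N^kp<0\ \text{ on }[\tau_m,\tau),\qquad c(\tau)N^kp=0<c'(\tau)N^kp,\tag{7}$$

and such that $T(p)=k\tau_m+\tau$ and $G(p)=M(\tau)N^kp$ satisfy

$$T(p)<1/\delta,\qquad\|G(p)\|>\delta.\tag{8}$$

A regular direction has exactly one passage. It has duration $T(p)$ and ends at $G(p)$ with a transversal zero crossing. By the implicit function theorem, the set $R$ of regular directions is open in $H\cap S^{m-1}$, and $T$, $G$ and $f=G/\|G\|$ are continuous on it.

A unit vector of $H$ is *critical* if it is not regular and some orbit starting at it returns to $H$. Let $\gamma_{\rm cr}$ be the uniform rate of the orbits that start at critical directions.

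**Theorem 3.5.** *Let $m\le3$. For every $\tau_m>0$ and $\delta>0$,*

$$\gamma^*=\max\{\alpha,\gamma_{\rm per},\gamma_{\rm cr}\}.$$

*Hence $\mathcal A_0$ is GAS if and only if these three numbers are negative.*

*Proof.* Each of the three numbers is at most $\gamma^*$, and Corollary 3.3 settles $m\le2$. Let $m=3$, and suppose that

$$\max\{\alpha,\gamma_{\rm per},\gamma_{\rm cr}\}<\gamma<\gamma^*.$$

Take an extremal process. By Proposition 3.2, $\mathbb P(s_0\in H)>0$, and the law $\mu$ of $s_0$ conditioned on this event has no atoms. Almost every extremal orbit returns to $H$ infinitely often and grows at the rate $\gamma^*>\gamma_{\rm cr}$, so it does not start at a critical direction. Hence $\mu(R)=1$. The successive directions in $H$ are then iterates of $f$, and $\mu$ is $f$-invariant and ergodic.

The function $\varphi=\log\|G\|-\gamma T$ is continuous on $R$. It is bounded by (8) and the estimate $\|G\|\le e^{\|A\|T}$. Along an extremal orbit, its sum over passages of total duration $t$ is $(\gamma^*-\gamma+o(1))t$. Since $T\ge\tau_m$, it follows that $\int\varphi\,d\mu>0$.

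As $H$ is a plane, it contains a unit vector $d_0$ with $c(\tau_m)d_0=0$, and $d_0$ is not regular. Cut the circle $H\cap S^2$ at $d_0$ and identify it with $[0,1]$. The set $R'=\{p\in R:f(p)\ne d_0\}$ is open and has full measure, and $f:R'\to(0,1)$ is continuous. Proposition 3.4 will be applied on $R'$. Its assumption 1 holds because $\gamma>\gamma_{\rm per}$.

For assumption 2, let $v=\lim f(y_i)$ with $y_i\in R'$ and $y_i\to d\notin R'$. If $v$ is an endpoint, then $v\notin R'$ and there is nothing to check. Otherwise $d$ is not regular, because $d\in R\setminus R'$ would make $v$ an endpoint.

By (8) and the closedness of admissibility, a subsequence of the passages from $y_i$ converges to an orbit starting at $d$. This orbit lasts at most $1/\delta$, and ends at a vector of $H$ with direction $v$ and norm at least $\delta$. So $d$ is critical, and every orbit from $v$ continues, after scaling, an orbit from $d$. As $\gamma>\gamma_{\rm cr}$, all orbits from critical directions satisfy $\|z_j\|\le K_0e^{\gamma t_j}$ with a single $K_0$. Therefore

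$$S_k\varphi(v)\le\log(K_0/\delta)+|\gamma|/\delta$$

whenever the sum is defined. Proposition 3.4 now gives $\int\varphi\,d\mu\le0$, a contradiction. The last statement follows from Corollary 2.3. $\square$

The parameter $\delta$ only serves to accommodate passages that are arbitrarily long or end arbitrarily near the origin. When these and one further degeneracy are absent, the critical term reduces to finitely many orbits. Write $E_k(\tau)$ for the restriction of $c(\tau)N^k$ to $H$.

**Corollary 3.6.** *Let $m=3$. Assume that all passages last at most $\Delta$ and that none ends at the origin. Assume also that, for $0\le k\le\Delta/\tau_m$, $E_k(\tau_m)\ne0$ and the functions $E_k,E_k'$ have no common zero in $[\tau_m,\Delta]$. Then, for small $\delta$, every critical direction solves*

$$E_k(\tau_m)p=0\qquad\text{or}\qquad E_k(\tau)p=E_k'(\tau)p=0\tag{9}$$

*for some $k,\tau$ in these ranges, and only finitely many passages start at critical directions. Among their final directions, let $v_1,\dots,v_r$ be those whose $f$-orbits stay in $R$. Let $\chi_i=\limsup_j t_j^{-1}\log\|z_j\|$ along the unique infinite orbit from $v_i$. Then*

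$$\gamma^*=\max\{\alpha,\gamma_{\rm per},\chi_1,\dots,\chi_r\}.$$

*Proof.* The admissible sequences of duration at most $\Delta$ from unit vectors of $H$ to $H$ form a compact set. Each is a concatenation of passages, so their final norms have a positive minimum. Take $\delta$ below this minimum and below $1/\Delta$. Then (7) implies (8).

Let $p$ be critical, and let $k$ be the first index with $E_k(\tau_m)p\le0$. As (7) fails, either this value is zero or the first later zero of $E_k(\cdot)p$ is multiple. This is (9).

The first equation in (9) has two unit solutions for each $k$. The second requires the Wronskian of the two components of $E_k$ to vanish at $\tau$. If this analytic function is not identically zero, it has finitely many zeros in $[\tau_m,\Delta]$, and each gives two directions. If it is identically zero, then $E_k(\tau)=h(\tau)\ell$ for a fixed functional $\ell\ne0$. By assumption $h$ has only simple zeros in the range, so $\ell p=0$. There are thus finitely many critical directions. Each has finitely many passages, since $E_k(\cdot)p$ is analytic, and its identical vanishing would allow arbitrarily long passages.

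Now repeat the proof of Theorem 3.5 with $\max_i\chi_i$ in place of $\gamma_{\rm cr}$. The equality $\mu(R)=1$ holds because $\mu$ has no atoms. In the verification of assumption 2, the limit orbit from $d$ to $v$ consists of at most $\Delta/\tau_m$ passages. Let $v'$ be the final direction of the last of them that starts at a critical direction. Then $v=f^l(v')$ with $0\le l\le\Delta/\tau_m$. There are finitely many possible $v'$. Each either leaves $R$ or is some $v_i$ with $\chi_i<\gamma$, so its sums are bounded above. Since $\varphi$ is bounded, assumption 2 follows. $\square$

### 3.4. A case with chaotic reset intervals

The chaotic example of [7, Sec. 4.3] has $m=3$, so Theorem 3.5 applies to it for every dwell-time. The chaos reported there takes place on an invariant arc on which the angle map is continuous. On such an arc no critical term appears. This special case can also be deduced from Blokh's theorem [14].

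**Corollary 3.7.** *For any $m$, let $\mathcal T\subset S^{m-1}$ be homeomorphic to $[0,1]$. Assume that $I$ is finite and continuous on $\mathcal T$, that $g$ does not vanish there, and that $\Pi_g(\mathcal T)\subset\mathcal T$. Then the uniform rate of the $g$-orbits starting in $\mathcal T$ is the supremum of the exponents of the periodic orbits of $\Pi_g$ in $\mathcal T$.*

*Proof.* Let $\gamma$ exceed the supremum, and put $\varphi=\log\|g\|-\gamma I$. Proposition 3.4 applies with $V=\emptyset$, so every invariant measure has $\int\varphi\le0$. Taking limits of empirical measures gives $\limsup_k k^{-1}\max_{\mathcal T}S_k\varphi\le0$. As $I\ge\tau_m$, the rate is at most $\gamma$. The reverse inequality is immediate. $\square$

## 4. Limits of the periodic orbit criterion

Both examples are specified through $M$ and $c$. The following result turns them into feedback loops with a stable base system.

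**Proposition 4.1.** *Let $c_0\ne0$ be a row vector. Let $\Phi(\tau)$ be a real $m\times m$ matrix with $\Phi(0)=\mathrm{Id}$, whose entries are linear combinations of functions $\tau^ke^{\lambda\tau}$ with $\operatorname{Re}\lambda<0$. Up to a change of basis in $\mathbb R^m$, there is a system (2) with an integrator plant and Hurwitz $A$ for which $M=-\Phi$ and $c=c_0\Phi$.*

*Proof.* Choose the basis so that $c_0=(-1,0,\dots,0)$. Take a realization $\Phi(\tau)=Le^{F\tau}B$ with $F$ Hurwitz and of order greater than $m$. Since $LB=\mathrm{Id}$, the columns of $B$ and a basis of $\ker L$ form a basis, in which $B=J$ and $L=J^\top$. Let $A$ be the matrix of $F$ in this basis, partitioned after its first row and column. It is the closed-loop matrix for the plant $(0,1,1)$ and the controller $(A_{22},-A_{21},A_{12},-A_{11})$. $\square$

Scalar functions will be chosen among the polynomials in $e^{-\tau}$ without constant term. By the Weierstrass theorem, these approximate uniformly any continuous function on $[0,\infty)$ that tends to zero, and finitely many values can be matched exactly.

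### 4.1. A case in which a critical orbit decides stability

**Example 4.2.** *There is a system with $m=3$ and Hurwitz $A$ in which every periodic orbit has multiplier less than one, and yet $\gamma^*>0$.*

Take $\tau_m=1$, $z=(y,\zeta)\in\mathbb R\times\mathbb C$ and $c_0z=-y$. Define

$$M(\tau)z=\big(c(\tau)z,\ b(\tau)\zeta\big),\qquad c(\tau)z=e^{-\tau}(2-\tau)\,w_z(\tau),$$

$$w_z(\tau)=-\tfrac y2+\tau\big[(2-\tau)\operatorname{Re}\zeta-(\tau-1)\operatorname{Im}\zeta\big].$$

Here $b$ is a complex polynomial in $e^{-\tau}$ without constant term such that

* $b(0)=-1$, $b(1)=\frac14e^{i\pi/4}$ and $b(2)=2e^{-i/4}$;
* $|b|<1$ on $[1,1.95]$ and $|b|<3$ on $[1,\infty)$;
* $b\ne0$ and $|\arg b+\frac14|<\frac1{16}$ on $[1.95,2]$.

Proposition 4.1 applies. One has $H=\{y=0\}$, and $y\ge0$ after every reset. Let

$$U=\{(0,\zeta):\ \zeta\ne0,\ \tfrac\pi2-\tfrac14\le\arg\zeta\le\pi-\tfrac18\}.$$

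*Orbits from $U$.* If $\arg\zeta>\pi/2$, then $w_z<0$ on $[1,2]$ and the only admissible interval is $2$. If $\arg\zeta<\pi/2$, the interval is $1$. It leads to a state with $y>0$ and $\zeta$ in the open second quadrant, whose interval is $2$. If $\arg\zeta=\pi/2$, the admissible intervals are $1$ and $2$. In every case the passage ends in $U$.

Let $a_j$ and $b_j$ count the intervals equal to $1$ and $2$ among the first $j$. The argument stays in $(0,\pi)$ and changes by $(\pi a_j-b_j)/4$. As $\pi$ is irrational, no periodic orbit meets $U$. Moreover $b_j=\pi a_j+O(1)$ and $|\zeta_j|=4^{-a_j}2^{b_j}|\zeta_0|$. Hence

$$\gamma^*\ge\frac{(\pi-2)\log2}{1+2\pi}>0.$$

*Other steps from $H$.* Let $(0,\zeta)\ne0$ have an admissible interval $\tau>1.95$. Then $\operatorname{Re}\zeta\le0$, and there are three cases.

* If $\tau<2$, then $w_z(\tau)=0$ gives $\arg\zeta=\pi+\arctan\frac{2-\tau}{\tau-1}\in(\pi,\pi+\frac1{16})$. The next state is in $U$.
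* If $\tau=2$, then $\zeta$ is in the closed second quadrant. The next state is again in $U$.
* If $\tau>2$, the error is nonpositive on both sides of $2$, so $\operatorname{Im}\zeta=0$. Then $c(\tau)z=e^{-\tau}\tau(2-\tau)^2\operatorname{Re}\zeta\ne0$, which is impossible.

*Periodic orbits.* A state $(y,0)$ with $y>0$ is sent to zero. So a periodic orbit has $\zeta\ne0$, and its multiplier is $\prod_j|b(\tau_j)|$. Since it avoids $U$, its steps from $H$ have factors less than one. Any factor that is at least one thus belongs to a step from outside $H$. Such a factor is less than $3$, and it is immediately preceded by the factor $|b(1)|=\frac14$. The product is therefore less than one.

Consequently $\max\{\alpha,\gamma_{\rm per}\}\le0<\gamma^*$, and Theorem 3.5 gives $\gamma^*=\gamma_{\rm cr}$.

### 4.2. A case with four non-reset states

The definitions of regular and critical directions make sense for every $m$.

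**Example 4.3.** *For every $m\ge4$ there is a system with Hurwitz $A$ such that $\gamma_{\rm per}<0$, $\gamma_{\rm cr}<0$ for all small $\delta$, and $\gamma^*>0$.*

Let first $m=4$. Take $\tau_m=\frac14$, $z=(\zeta_1,\zeta_2)\in\mathbb C^2$, $c_0z=\operatorname{Re}(\zeta_1+\zeta_2)$ and

$$\Phi(\tau)z=h(\tau)\big(e^{i\pi\tau}\zeta_1,\ e^{i\sqrt2\pi\tau}\zeta_2\big),$$

where the real function $h$ is chosen below. Then $c(\tau)z=h(\tau)u_z(\tau)$, with

$$u_z(\tau)=\operatorname{Re}\big(e^{i\pi\tau}\zeta_1+e^{i\sqrt2\pi\tau}\zeta_2\big).$$

For $z\neq0$, $u_z$ is a nonzero trigonometric polynomial with zero mean. By compactness there is $\Delta\ge2$ such that every such $u_z$ takes a positive value in $[\frac14,\Delta]$. Provided that $h>0$ on $[0,\Delta]$, all intervals are at most $\Delta$, and the intervals and directions of the orbits do not depend on $h$. Each step multiplies the norm by $h(\tau_j)$ and preserves $r=|\zeta_2|/\|z\|$. Three properties are needed.

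(a) *For each $r'\in(0,1)$ there is $\theta(r')\in(0,\frac12)$ such that, on any orbit with $r\ge r'$, one of every three consecutive intervals satisfies $|\tau_j-1|\ge\theta(r')$.* Three intervals close to $1$ exceed $\tau_m$, so they end at zeros of the error. If the claim failed, a limit would give a unit vector with $r\ge r'$ and $u_z(0)=u_z(1)=u_z(2)=0$. Put $\omega=e^{i\sqrt2\pi}$. Adding consecutive values gives

$$\operatorname{Re}[(1+\omega)\zeta_2]=\operatorname{Re}[\omega(1+\omega)\zeta_2]=0.$$

As $\omega$ is not real, $\zeta_2=0$, a contradiction.

(b) *There is $r_0\in(0,1)$ such that all directions of $H$ with $r<r_0$ satisfy (7) with $k\le1$.* The directions of $H$ with $r=0$ are $\pm p_0$, where $p_0=(i,0)$ and $u_{p_0}(\tau)=-\sin\pi\tau$. Both satisfy (7), with the interval $1$ for $p_0$ and the intervals $\frac14,\frac34$ for $-p_0$. Both passages end in the direction $p_0$. The claim follows because (7) is an open condition. Put $\theta=\theta(r_0)$.

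(c) *For some $r_1>0$ there is an infinite orbit with $r=r_1$ and $|\tau_j-1|\le\theta/2$ for all $j$.* For small $r_1$, each direction of $H$ with $r=r_1$ is close to $p_0$ or to $-p_0$. Those close to $p_0$ have a passage consisting of one interval close to $1$. It ends near $p_0$ with the same $r$, so the argument repeats. Fix $0<\theta_1<\min\{\theta(r_1),\theta/2\}$.

Now choose a real polynomial $h$ in $e^{-\tau}$, without constant term, with $h(0)=1$, $h(1)<1$, $0<h<10$ on $[0,\Delta]$, and

$$\begin{aligned}h(\tau)&>\tfrac12&&\text{if }|\tau-1|\le\theta/2,\\ h(\tau)&>8&&\text{if }\theta_1\le|\tau-1|\le\theta/2,\\ h(\tau)&<\tfrac1{200}&&\text{if }\tau\in[\tfrac14,\Delta]\text{ and }|\tau-1|\ge\theta.\end{aligned}$$

By (a), every three steps of the orbit in (c) multiply the norm by more than $8\cdot\frac12\cdot\frac12=2$. So $\gamma^*>0$.

On an orbit with $r\ge r_0$, every three steps multiply the norm by less than $10\cdot10/200=\frac12$. For small $\delta$, (b) shows that all critical directions have $r\ge r_0$. So $\gamma_{\rm cr}<0$.

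A periodic orbit with $0<r<1$ would require both $t_k$ and $\sqrt2\,t_k$ to be integers, which is impossible. Periodic orbits with $r=1$ obey the preceding bound. A periodic orbit with $r=0$ either avoids $H$, and then has all factors below $\frac1{200}$, or is the fixed direction $p_0$, with multiplier $h(1)<1$. So $\gamma_{\rm per}<0$.

For $m>4$, append coordinates on which $c_0$ vanishes and $\Phi(\tau)$ acts as $e^{-\tau}$. They do not affect the admissible intervals and they decay at the rate $-1$, so the three inequalities persist.

## 5. Conclusions

For time-regularized zero-crossing reset systems with at most three non-reset states, the growth rate is determined by the non-resetting solutions, the periodic orbits and the critical orbits, whether or not the resetting is chaotic. With at most two such states, $\alpha$ and the periodic multipliers always decide stability. With three, the critical orbits may be needed. With four or more, all three rates can be negative in an unstable loop, although nearly periodic orbits still detect the instability.

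The criterion is exact, but it is not in general a finite algorithm, since $\gamma_{\rm per}$ may be a supremum over infinitely many orbits. No numerical verdict on the chaotic example of [7] is claimed. It is also left open whether, for $m=3$, the condition $\gamma_{\rm per}<0$ can be weakened to each periodic multiplier being less than one.
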